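# Optimal Zeroth-order Sampling from Finite Sums under a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many target distributions in machine learning have a potential that is an average of $n$ terms which can be evaluated but not differentiated. We ask how many component values are needed to draw one sample in dimension $d$. The components are smooth but possibly nonconvex, and the target satisfies a log-Sobolev inequality with condition number $\kappa$. The best bounds we know are $\tilde O(n\kappa d)$ and $\tilde O(nd+\sqrt n\,\kappa d^{3/2})$, and both assume a good initialization. We give a variance-reduced sampler that uses $\tilde O(d(n+\sqrt n\,\kappa))$ values in expectation, with polylogarithmic dependence on the accuracy and on the initialization. We also prove that every randomized algorithm needs $\Omega(d(n+\sqrt n\,\kappa))$ exact values whenever $\kappa\le\sqrt n\,d/\log(2nd)$. In this range the complexity is therefore determined jointly in $n$, $d$ and $\kappa$, up to logarithms.

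## 1 Introduction

Bayesian inference with simulators or other black-box models requires samplers that use only function values. When the potential has one term per data point, even a single full evaluation is expensive. The natural unit of cost is then the value of one term at one point.

Earlier work mostly treats these two difficulties separately. For samplers without gradients, Roy et al. (2022) analyze zeroth-order Langevin algorithms. Ascolani et al. (2024) show that the Gibbs sampler mixes in $\tilde O(\kappa d)$ coordinate updates for strongly log-concave targets. Chen et al. (2026, Theorem 3.5) use $\tilde O(\kappa(d+\Delta))$ full evaluations under a log-Sobolev inequality (LSI), where $\Delta$ is the initial Rényi divergence of order two.

For finite sums with component gradients, Kinoshita and Suzuki (2022) analyze variance-reduced Langevin algorithms, whose cost is polynomial in the inverse accuracy. The high-accuracy results of Lee et al. (2021) and Chen et al. (2026, Section 3.4) together give $\tilde O(n+\kappa\sqrt{nd})$ component gradients when $\Delta=\tilde O(d)$.

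Counted in component values, these results cost $\tilde O(n\kappa d)$ and $\tilde O(nd+\sqrt n\,\kappa d^{3/2})$. Thus one pays either an extra $\sqrt n$ or an extra $\sqrt d$ relative to the factor $d\sqrt n$ of zeroth-order nonconvex optimization (Fang et al., 2018). We know of no lower bound containing the product $d\kappa$, even for $n=1$. Zhou and Suzuki (2026) study the first-order complexity of sampling under an LSI. The exact-value lower bounds of Zhang et al. (2026) and Wu et al. (2026) concern convex optimization.

We consider the problem of sampling from

$$\pi\propto e^{-f},\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

where each $\nabla f_i$ is $L$-Lipschitz, $\pi$ satisfies an LSI with constant $\alpha$, and $\kappa=L/\alpha$. A query $(i,x)$ returns the real number $f_i(x)$. The goal is an output within total variation distance $\varepsilon\le 1/2$ of $\pi$.

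Our zeroth-order variance-reduced sampler (ZOVRS) makes $\tilde O(d(n+\sqrt n\,\kappa))$ queries in expectation from an arbitrary starting point (Theorem 1). This improves the $\kappa$-dependent term of the previous bounds by a factor $\sqrt{\min\{n,d\}}$. Theorem 2 gives the matching lower bound for $\kappa\le\sqrt n\,d/\log(2nd)$. It allows adaptive, randomized and unbounded queries.

Section 2 describes ZOVRS and Section 3 analyzes it. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Algorithms

After a translation and a rescaling, the starting point is $0$ and $L=1$, so that $\alpha=1/\kappa$. Let $\Gamma\ge1$ be an upper bound on $|\nabla f(0)|^2$. ZOVRS has two phases.

1. **Burn-in.** A Langevin algorithm with a recursive gradient estimator reduces the Kullback–Leibler divergence from $\pi$ to about $\kappa d/\sqrt n$.
2. **Sampling.** A nearly exact proximal sampler takes very short steps, each of which costs $O(1)$ values. It keeps a snapshot of the full gradient and refreshes it only after moving far.

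The two phases are matched: $\kappa d/\sqrt n$ is the initial divergence at which the refreshes of the second phase become affordable.

**Table 1.** Component values needed for (1) under an LSI, up to logarithms.

| Result | Condition | Values |
|---|---|---|
| Chen et al. (2026), full evaluations | $\Delta=\tilde O(d)$ | $n\kappa d$ |
| Lee et al. (2021) and Chen et al. (2026), with finite differences | $\Delta=\tilde O(d)$ | $nd+\sqrt n\,\kappa d^{3/2}$ |
| ZOVRS (Theorem 1) | any starting point | $nd+\sqrt n\,\kappa d$ |
| Lower bound (Theorem 2) | $\kappa\le\sqrt n\,d/\log(2nd)$ | $nd+\sqrt n\,\kappa d$ |

### 2.1 Brief Review of the Proximal Sampler

The proximal sampler (Lee et al., 2021) with step size $h$ alternates

$$y_k\sim N(x_k,hI),\qquad x_{k+1}\sim\nu_{y_k},\qquad \nu_y(x)\propto\exp\Big(-f(x)-\frac{|x-y|^2}{2h}\Big).$$

Under an LSI, Chen et al. (2022) prove that

$$\mathrm{KL}(\mathrm{law}(x_k)\|\pi)\le(1+h/\kappa)^{-2k}\,\mathrm{KL}(\mathrm{law}(x_0)\|\pi). \tag{2}$$

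If $x_0\sim\pi$, the law of $(x_0,y_0,x_1,\dots,y_{N-1},x_N)$ is invariant under reversal, because the chain alternates the two conditionals of one joint distribution.

### 2.2 ZOVRS

Let $\hat\nabla f_i(x)$ be the vector of coordinate forward differences with spacing $\sigma$, and let $\hat\nabla f=\frac1n\sum_i\hat\nabla f_i$. Computing $\hat\nabla f_i(x)$ takes $d+1$ queries, and

$$|\hat\nabla f_i(x)-\nabla f_i(x)|\le\sigma\sqrt d/2. \tag{3}$$

**Parameters.** Let $m=2^J$ satisfy $n\le m<2n$, and put $\ell=J+1$. Set

$$\eta=\frac1{4\sqrt{\ell m}},\qquad M=m\Big\lceil\frac{3\kappa}{m\eta}\Big\rceil,\qquad S=\lceil\log_2(\kappa(\Gamma+4d))\rceil,\qquad K=1+4\kappa d\sqrt{\ell/n},$$

$$\Lambda=\Big\lceil C_0\log\frac{2nd\kappa}{\varepsilon}\Big\rceil,\quad \sigma=e^{-\Lambda},\quad R^2=d\sqrt n,\quad h=\frac1{50\Lambda R^2},\quad N=\Big\lceil\frac\kappa h\log\frac{2K}{\varepsilon^2}\Big\rceil.$$

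For a large enough absolute constant $C_0$,

$$4\ell^2\sigma^2\le\sqrt{\ell/m},\qquad 23Ne^{-\Lambda}\le\varepsilon^2/2. \tag{4}$$

For $k$ not divisible by $m$, let $b(k)$ be the largest power of two dividing $k$, and let $k^-=k-b(k)$.

**Algorithm 1 (Burn-in).** Draw $X\sim N(0,I)$. Run the following stage $S$ times and return $X$.

1. Set $x_0=X$. For $k=0,\dots,M-1$:
   - If $m$ divides $k$, set $g_k=\hat\nabla f(x_k)$.
   - Otherwise draw $b(k)$ independent uniform indices $i$ and set
   $$g_k=g_{k^-}+\frac1{b(k)}\sum_i\big(\hat\nabla f_i(x_k)-\hat\nabla f_i(x_{k^-})\big).$$
   - Draw $x_{k+1}\sim N(x_k-\eta g_k,\,2\eta I)$.
2. Draw $k$ uniformly from $\{0,\dots,M-1\}$ and $s$ uniformly from $[0,\eta]$. Draw $X\sim N(x_k-sg_k,\,2sI)$.

Binary-tree gradient estimators of this kind were used in private optimization by Asi et al. (2021) and Arora et al. (2023).

Write $[w]$ for $w$ clipped to $[-1,1]$.

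**Algorithm 2 (Sampling).** Let $x_0$ be the output of Algorithm 1. Set $z=x_0$ and $g=\hat\nabla f(z)$. Perform the following steps for $k=0,\dots,N-1$, and return $x_N$.

1. **Diffuse.** Draw $y_k\sim N(x_k,hI)$.
2. **Refresh.** While $|y_k-hg-z|>R$, set $z\leftarrow y_k-hg$ and then $g\leftarrow\hat\nabla f(z)$. Afterwards set $c=y_k-hg$.
3. **Propose.** Draw $u\sim N(0,hI)$ and a Poisson$(2)$ number of independent uniform indices. Each drawn index $i$ independently vetoes $u$ with probability $(1+[W_i(u)])/2$, where
$$W_i(u)=f_i(c+u)-f_i(c)-\frac{f_i(z+\sigma u)-f_i(z)}{\sigma}.$$
Repeat this step until there is no veto, and set $x_{k+1}=c+u$.

The last term of $W_i$ is the snapshot control variate of Johnson and Zhang (2013). Its finite-difference form, in which both a component and a direction are sampled, appears for optimization in Gu et al. (2016). The veto rule is a Poisson rejection scheme of the kind used by Chen et al. (2026).

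## 3 Convergence Analysis

We first state the assumptions and the standard facts that we use.

**Assumption 1.** Each $\nabla f_i$ is $1$-Lipschitz, and $|\nabla f(0)|^2\le\Gamma$.

**Assumption 2.** For some $\kappa\ge1$ and all $\rho$, we have $\mathrm{KL}(\rho\|\pi)\le\frac\kappa2\mathrm{FI}(\rho\|\pi)$, where $\mathrm{FI}(\rho\|\pi)=\mathbb E_\rho|\nabla\log(\rho/\pi)|^2$. Equivalently, $\mathrm{Ent}_\pi(g^2)\le2\kappa\,\mathbb E_\pi|\nabla g|^2$ for all smooth $g$.

1. **Change of measure.** $\mathbb E_{\mathsf P}F\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^F$.
2. **Talagrand's inequality.** In every dimension, $W_2^2(\rho,N(0,hI))\le2h\,\mathrm{KL}(\rho\|N(0,hI))$.
3. **Girsanov's bound.** Let $dX_t=-(\nabla f(X_t)+e_t)\,dt+\sqrt2\,dB_t$ with $e_t$ adapted. The divergence of its path law on $[s,t]$ from that of the stationary Langevin diffusion is at most $\mathrm{KL}(\mathrm{law}(X_s)\|\pi)+\frac14\int_s^t\mathbb E|e_r|^2dr$.

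Lemmas 1 and 2 analyze the burn-in, and Lemmas 3 and 4 analyze the sampling phase. In both phases we control displacement by comparing forward and backward noise, as in the decomposition of Lyons and Zheng (1988).

Fix one stage of Algorithm 1. Interpolate it by $dX_t=-g_k\,dt+\sqrt2\,dB_t$ for $t\in[k\eta,(k+1)\eta)$, and let $\rho_t$ be the law of $X_t$. Define

$$e_t=g_k-\nabla f(X_t),\quad A_t=\int_0^t\mathbb E|e_r|^2dr,\quad H_t=\mathrm{KL}(\rho_t\|\pi),\quad U_t=\tfrac12A_t-H_t.$$

All second moments are finite because the gradients grow at most linearly.

**Lemma 1.** *If $H_0<\infty$, then $U_t$ is nondecreasing, and for $s<t$,*

$$\mathbb E|X_t-X_s|^2\le4(t-s)(d+U_t-U_s).$$

*Proof.* Let $\mathsf P$ be the path law on $[s,t]$, and let $\mathsf Q$ be the stationary Langevin law. Let $D_s$ and $D_t$ be the expected divergences between their conditional laws given $X_s$ and given $X_t$, respectively. Girsanov's bound and the chain rule give

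$$D_s\le\tfrac14(A_t-A_s),\qquad D_t\le H_s-H_t+\tfrac14(A_t-A_s).$$

Hence $0\le D_s+D_t\le U_t-U_s$.

Put $F_\pm=\pm(X_t-X_s)+\int_s^t\nabla f(X_r)\,dr$. Under $\mathsf Q$, the law of $F_+$ given $X_s$ is $N(0,2(t-s)I)$. By reversibility, so is the law of $F_-$ given $X_t$. Since $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$, conditional change of measure yields

$$\mathbb E|F_+|^2+\mathbb E|F_-|^2\le8(t-s)(D_s+D_t+d).$$

Finally, $|X_t-X_s|^2\le\frac12(|F_+|^2+|F_-|^2)$. ∎

**Lemma 2.** *The output of Algorithm 1 satisfies $\mathrm{KL}(\mathrm{law}(X)\|\pi)\le K$. The algorithm makes $O(S\ell d\,(n+\kappa\sqrt{\ell n}))$ queries.*

*Proof.* Fix a stage, and write $\tau=M\eta\ge3\kappa$ and $\bar U=U_\tau-U_0$.

Let $\mathcal C(k)$ consist of $k,k^-,(k^-)^-,\dots$, stopping just before the first multiple of $m$. It has at most $J$ elements. By (3), $g_k-\nabla f(x_k)$ is within $\ell\sigma\sqrt d$ of $\sum_{l\in\mathcal C(k)}\zeta_l$, where $\zeta_l$ is the centered minibatch error at step $l$ computed with exact gradients. The $\zeta_l$ are martingale differences, and

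$$\mathbb E|\zeta_l|^2\le\mathbb E|x_l-x_{l^-}|^2/b(l).$$

Each $l$ belongs to $\mathcal C(k)$ for exactly $b(l)$ values of $k$. Therefore

$$\sum_{k<M}\mathbb E|g_k-\nabla f(x_k)|^2\le2\sum_{l<M,\ m\nmid l}\mathbb E|x_l-x_{l^-}|^2+2M\ell^2\sigma^2d.$$

For each of the $J$ values of $b(l)$, the intervals $[l^-\eta,l\eta]$ are disjoint. Each has length at most $m\eta/2$, and their total length is $\tau/2$. By Lemma 1, the sum over $l$ is at most $2J(d\tau+m\eta\bar U)$. Lemma 1 also gives

$$\sum_{k<M}\int_{k\eta}^{(k+1)\eta}\mathbb E|X_t-x_k|^2dt\le4\eta(d\tau+\eta\bar U).$$

Since $|e_t|^2\le2|g_k-\nabla f(x_k)|^2+2|X_t-x_k|^2$, we obtain

$$A_\tau\le8\ell\eta(d\tau+m\eta\bar U)+4\tau\ell^2\sigma^2d\le\omega\tau+\tfrac12\bar U,\qquad \omega=3d\sqrt{\ell/m},$$

where the last step uses (4) and the value of $\eta$. As $\bar U\le A_\tau/2+H_0$, it follows that

$$A_\tau\le\tfrac43\omega\tau+\tfrac23H_0. \tag{5}$$

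We now apply the interpolation argument of Vempala and Wibisono (2019). Between grid times,

$$\partial_t\rho_t=\nabla\cdot\big(\rho_t(\nabla\log(\rho_t/\pi)+\mathbb E[e_t\mid X_t=\cdot\,])\big).$$

Hence, by Young's inequality and Assumption 2,

$$H_t'=-\mathrm{FI}(\rho_t\|\pi)-\mathbb E\langle e_t,\nabla\log(\rho_t/\pi)(X_t)\rangle\le-H_t/\kappa+\tfrac12\mathbb E|e_t|^2.$$

Integrating and using (5),

$$\frac1\tau\int_0^\tau H_t\,dt\le\frac\kappa\tau\Big(\frac43H_0+\frac23\omega\tau\Big)\le\frac12H_0+\frac23\kappa\omega.$$

By convexity, the left side bounds the divergence of the stage's output.

Before the first stage, Assumption 2 gives

$$\mathrm{KL}(N(0,I)\|\pi)\le\tfrac\kappa2\,\mathbb E|\nabla f(X)-X|^2\le\kappa(\Gamma+4d).$$

After $S$ stages the divergence is therefore at most $1+\frac43\kappa\omega\le K$.

Each block of $m$ steps computes $n+Jm\le\ell m$ vectors $\hat\nabla f_i$. Since $M\le m+12\kappa\sqrt{\ell m}$, the query bound follows. ∎

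**Lemma 3.** *Condition on any history up to step 3 of Algorithm 2. That step makes at most $60$ queries in expectation, and the law of its output has divergence at most $23e^{-\Lambda}$ from $\nu_{y_k}$.*

*Proof.* Expectations and $L^p$ norms refer to $u\sim N(0,hI)$. Define

$$w(u)=f(c+u)-f(c)-\langle g,u\rangle,\qquad \bar w(u)=\frac1n\sum_i[W_i(u)].$$

Under $\nu_{y_k}$, the vector $x-c$ has density proportional to $e^{-w}$ with respect to $N(0,hI)$. By Poisson thinning, a proposal is accepted with probability $e^{-1-\bar w(u)}\ge e^{-2}$. The accepted proposal thus has density proportional to $e^{-\bar w}$. A trial makes $8$ queries on average, so the expected cost is at most $8e^2<60$.

Smoothness gives $|W_i-\langle\nabla f_i(c)-\nabla f_i(z),u\rangle|\le|u|^2$. Since $|c-z|\le R$, Gaussian moment bounds give

$$\|W_i\|_{2\Lambda}\le R\sqrt{2\Lambda h}+h(d+4\Lambda)\le\tfrac15+\tfrac1{10}<e^{-1}.$$

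Consequently $\|W_i-[W_i]\|_2^2\le\mathbb E|W_i|^{2\Lambda}\le e^{-2\Lambda}$. Moreover,

$$\Big|\frac1n\sum_iW_i-w\Big|\le|\langle g-\nabla f(z),u\rangle|+\frac\sigma2|u|^2,$$

and by (3) the right side has $L^2$ norm at most $\sigma$. Hence $\|w-\bar w\|_2\le2e^{-\Lambda}$.

With $v=\nabla f(c)-g$, we have $|v|\le2R$ and $-w\le-\langle v,u\rangle+|u|^2/2$. Therefore

$$\mathbb Ee^{-2w}\le(1-2h)^{-d/2}\exp\Big(\frac{2h|v|^2}{1-2h}\Big)\le2.$$

Let $Z=\mathbb Ee^{-w}$ and $\bar Z=\mathbb Ee^{-\bar w}\ge e^{-1}$. Convexity gives $Z-\bar Z\le\mathbb E[e^{-w}(\bar w-w)]$. Using $\log(Z/\bar Z)\le(Z-\bar Z)/\bar Z$, the divergence is

$$\frac{\mathbb E[e^{-\bar w}(w-\bar w)]}{\bar Z}+\log\frac Z{\bar Z}\le(e^2+\sqrt2\,e)\|w-\bar w\|_2\le23e^{-\Lambda}.\qquad∎$$

**Lemma 4.** *The expected number of refreshes in Algorithm 2 is $O(1+\kappa\Lambda/\sqrt n)$.*

*Proof.* Let $p(y)$ be the unique solution of $p=y-h\nabla f(p)$. Since $h\le1/50$, the map $p$ is $2$-Lipschitz. For $c=y-h\hat\nabla f(z)$, (3) gives

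$$|c-p(y)|\le h|z-p(y)|+hR. \tag{6}$$

If $|c-z|>R$, then (6) implies $|z-p(y)|\ge0.96R$. Replacing $z$ by $c$ then reduces the distance to $p(y)$ by at least $0.9R$.

Let $(\tilde y_k)$ be any sequence with $\tilde y_0=y_0$ and $|\tilde y_k-y_k|\le R/8$. Then $|p(\tilde y_k)-p(y_k)|\le R/4$, so each refresh in iteration $k$ reduces $|z-p(\tilde y_k)|$ by at least $0.4R$. Consequently,

$$0.4R\cdot\#\{\text{refreshes}\}\le|x_0-p(y_0)|+2\sum_{k\ge1}|\tilde y_k-\tilde y_{k-1}|. \tag{7}$$

It remains to construct such a sequence with small total length.

Let $\xi_k=y_k-x_k$ and $\xi_k'=y_k-x_{k+1}$. The $\xi_k$ are independent $N(0,hI)$ vectors. For the stationary proximal sampler, reversibility shows that the same is true of the $\xi_k'$.

By Lemmas 2 and 3, (4) and the chain rule, the path law of Algorithm 2 has divergence at most $K+1$ from the stationary path law. Data processing and Talagrand's inequality therefore give a coupling with an i.i.d. $N(0,hI)$ sequence $(\xi_k'')$ such that

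$$\mathbb E\sum_k|\xi_k'-\xi_k''|^2\le2h(K+1).$$

Write

$$y_k=y_0+\sum_{j=1}^k\xi_j-\sum_{j<k}\xi_j''+\sum_{j<k}(\xi_j''-\xi_j').$$

By Cauchy–Schwarz, the last sum traces a path of expected length at most $\sqrt{2Nh(K+1)}$.

Each of the other two sums is a Gaussian random walk in its own filtration. Replace each by a lazy copy, which jumps to the walk's position whenever their distance exceeds $R/16$. Martingale increments between successive stopping times are orthogonal, so the expected sum of squared jumps is at most $Nhd$. Every jump exceeds $R/16$, so each lazy copy has expected length at most $16Nhd/R$. These replacements define $\tilde y_k$.

For the first term in (7), write $x_1=c+u$. Then (6) and $|c-z|\le R$ give $|c-p(y_0)|\le R$. The accepted $u$ has density at most $e^2$ with respect to $N(0,hI)$. Thus

$$\mathbb E|x_0-p(y_0)|\le\mathbb E(|\xi_0|+|\xi_0'|+|u|)+R=O(R+\sqrt{hK}).$$

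By (7), the expected number of refreshes is

$$O\Big(1+\frac{Nhd}{R^2}+\frac{\sqrt{NhK}}R\Big).$$

Substituting $Nh=O(\kappa\Lambda)$, $R^2=d\sqrt n$, the value of $K$ and $\ell=O(\Lambda)$ proves the claim. ∎

**Theorem 1.** *Under Assumptions 1 and 2, ZOVRS returns a point whose law is within total variation distance $\varepsilon$ of $\pi$. Its expected number of queries is*

$$O\Big(d\,(n+\sqrt n\,\kappa)\log^{5/2}\frac{2nd\kappa\Gamma}{\varepsilon}\Big).$$

*Proof.* By Lemma 2 and (2), the exact proximal sampler started at $x_0$ has divergence at most $Ke^{-Nh/\kappa}\le\varepsilon^2/2$ from $\pi$ after $N$ steps. By Lemma 3 and (4), the path law of Algorithm 2 has divergence at most $\varepsilon^2/2$ from the path law of that sampler. Two applications of Pinsker's inequality give the accuracy.

The proposals cost $O(N)=O(d\sqrt n\,\kappa\Lambda^2)$ queries in expectation. Each snapshot costs $n(d+1)$ queries, so by Lemma 4 the snapshots cost $O(d(n+\sqrt n\,\kappa\Lambda))$. Lemma 2 bounds the cost of the burn-in. ∎

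## 4 Lower Bound Analysis

Like Carmon et al. (2020), we hide a chain of $T$ links that must be discovered in order. We want each link to cost $\Omega(nd)$ values. A chain of hidden orthogonal directions does not achieve this directly, because its natural radius is $\sqrt T$, and a query of that length amplifies a weak estimate of the next direction.

We instead use a single bounded *workspace* of dimension about $d$, shared by all links. Finding a hidden direction in the workspace exposes a short *key*. Storing the key frees the workspace and activates the next direction.

Each direction is the average of $n$ longer vectors, one per component. To our recollection, a similar spreading device has been used for gradient oracles under the name "dense weak hiding". The passage to sampling uses the connection between Polyak–Łojasiewicz and low-temperature log-Sobolev constants (Chewi and Stromme, 2024). Lemma 6 proves the quantitative form that we need.

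Throughout this section, $C$ denotes an absolute constant that may change from line to line, and symbols from the algorithms are reused with new meanings.

1. **Hidden variables.** Write $z=(x,y_1,\dots,y_T)\in\mathbb R^D\times(\mathbb R^r)^T$, where $d=D+Tr$. Draw, all independently, uniform unit vectors $a_k\in\mathbb R^r$ and vectors $u_{k,i}\sim N(0,\frac nDI_D)$. Put $u_k=\frac1n\sum_iu_{k,i}$. Call the draw *regular* if $\frac34\le|u_k|^2\le4$ and $|u_{k,i}|^2\le4n$ for all $k$ and $i$.

2. **Scalar functions.** Let $B:\mathbb R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $G(s)=B(s-1)$. Let $\phi\ge0$ be smooth and nondecreasing, concave on $[-1,\infty)$, with $\phi'=4$ on $[-1,4]$ and $\phi'=0$ outside $[-2,5]$.

3. **Reward.** For $s,t\in\mathbb R^T$, use the conventions $G(s_0)=1$ and $B(s_{T+1})=0$, and set
$$e_k=G(s_{k-1})(1-G(s_k)),\qquad E=\sum_ke_k,\qquad \gamma_k=\frac{2e_k}{1+E}.$$
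With $A=1+4\|G'\|_\infty\|\phi\|_\infty$, define
$$\Psi(s,t)=\sum_k\big(AB(s_k)+B(s_{k+1})\big)\phi(s_k)+\sum_k\gamma_k\big(\phi(t_k)+B(t_k)\phi(s_k)\big).$$

4. **Derivatives of the reward.** Put $\lambda_k=\partial\Psi/\partial s_k$ and $\mu_k=\partial\Psi/\partial t_k$. Direct differentiation gives
$$\sum_j|\partial\gamma_j/\partial s_k|\le8\,G'(s_k),\qquad \gamma_k\phi'(t_k)\le\mu_k\le C\gamma_k. \tag{8}$$
Since $\sum_k\gamma_k\le2$, some absolute constant $R_0$ bounds both $\max_k|\lambda_k|$ and $2\sum_k\mu_k$.

5. **Potentials.** Let $q$ be a smooth radial $1$-Lipschitz map that is the identity on the ball of radius $R_0+1$ and takes values in the ball of radius $R_1=R_0+2$. We use the same radial profile in every dimension, so its second derivative is bounded by $C$. Put
$$s_k=\langle a_k,q(y_k)\rangle,\qquad t_k=\langle u_k,q(x)\rangle,\qquad t_{k,i}=\langle u_{k,i},q(x)\rangle,$$
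$$V(z)=\tfrac12|z|^2-\Psi(s,t),\qquad V_i(z)=V(z)-4\sum_k\gamma_k(t_{k,i}-t_k). \tag{9}$$
Then $V=\frac1n\sum_iV_i$.

Lemmas 5 and 6 show that this instance is admissible, and Lemma 7 shows that it is hard.

**Lemma 5.** *Fix a regular draw. Let $z^\star$ be a minimizer of $V$, and let $\mathcal B$ be the ball of radius $1/2$ around it.*

*(a) $\|\nabla^2V\|\le C$, $\|\nabla^2V_i\|\le C\sqrt n$, and $|\nabla V(0)|\le8$.*

*(b) On $\mathcal B$, the function $V$ is $1$-strongly convex and $s_T\ge3$.*

*(c) If $|z-z^\star|>1/8$, then $|\nabla V(z)|>1/8$ and $V(z)-V(z^\star)\le CT|\nabla V(z)|^2$.*

*Proof.* (a) Each term of the first sum in $\Psi$ has bounded Hessian and involves at most two adjacent blocks. So that sum has Hessian of norm at most $C$.

Each $e_k$ also has bounded Hessian and involves at most two adjacent blocks. Since $e_k\ge0$, we have $|\nabla e_k|^2\le Ce_k$. Hence $|\nabla E|\le C\sqrt E$ and $\|\nabla^2E\|\le C$. By Cauchy–Schwarz, $\sum_k|\langle\nabla e_k,v\rangle|\le C\sqrt E$ for every unit vector $v$.

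Let $\Phi_k$ be any functions whose values, gradients and Hessians are bounded by $b$, and put $F=\sum_ke_k\Phi_k$. The product rule gives $|F|+|\nabla F|+\|\nabla^2F\|\le Cb(1+E)$. By the quotient rule, $\sum_k\gamma_k\Phi_k=2F/(1+E)$ has Hessian of norm at most $Cb$. Apply this with $b=C$ to the second sum in $\Psi$, and with $b=C\sqrt n$ to the last sum in (9). Finally, $\nabla V(0)=(-4u_1,0,\dots,0)$.

(b) and (c). The only contribution to $\lambda_k$ that can be negative comes from differentiating the $\gamma_j$. By (8), it vanishes unless $s_k\in[2,3]$, and its size is at most $16\|G'\|_\infty\|\phi\|_\infty=4A-4$. On that interval, $AB(s_k)\phi'(s_k)=4A$. Therefore $\lambda_k\ge0$ everywhere. Moreover, $\lambda_k\ge4$ if $s_k\in[-1,4]$ and one of the following holds:

$$\text{(i) } s_k\ge2;\qquad\text{(ii) } k<T\text{ and }s_{k+1}\ge2;\qquad\text{(iii) }\gamma_k=1\text{ and }t_k\ge2.$$

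Suppose that $|\nabla V(z)|\le1/8$. Each block of $\nabla V(z)$ differs from the corresponding block of $z$ by at most $R_0$. So every block of $z$ has norm at most $R_0+1/8$, and $q$ is the identity near it. It follows that

$$|s_k-\lambda_k|\le\tfrac18,\qquad\Big|x-\sum_k\mu_ku_k\Big|\le\tfrac18.$$

In particular $s_k\ge-1/8$, and each of (i)–(iii) forces $s_k\ge7/2$.

Let $k$ be the largest index with $s_k\ge2$, or $k=0$ if there is none. By (i) and (ii), $s_j\ge7/2$ for all $j\le k$. If $k<T$, then $\gamma_{k+1}=1$ and all other $\gamma_j$ vanish. Regularity then gives $t_{k+1}\ge\frac34\mu_{k+1}-\frac14\ge-\frac14$. Either $t_{k+1}>4$, or (8) gives $\mu_{k+1}\ge4$. In both cases $t_{k+1}\ge2$, so (iii) contradicts the choice of $k$. Thus $s_j\ge7/2$ for every $j$.

This shows that every $z$ with $|\nabla V(z)|\le1/8$ lies in the convex set

$$\Omega=\{z:\ |y_k|\le R_0+1\text{ and }\langle a_k,y_k\rangle\ge3\text{ for all }k\}.$$

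Applied to $z^\star$, it also shows that $\mathcal B\subseteq\Omega$. On $\Omega$ all $\gamma_k$ vanish, and $\Psi$ is a nonnegative combination of the concave functions $\phi(\langle a_k,y_k\rangle)$. So $V$ is $1$-strongly convex on $\Omega$. This proves (b), and it shows that $|\nabla V(z)|\le1/8$ implies $|z-z^\star|\le1/8$.

Finally, $0\le\Psi\le CT$ and $|\nabla V(z)-z|\le C\sqrt T$. Hence $V(z)-V(z^\star)\le|\nabla V(z)|^2+CT$, which completes (c). ∎

**Lemma 6.** *Fix a regular draw. Let $\beta=C_1d\log(2d)$ for a large absolute constant $C_1$, and let $\nu\propto e^{-\beta V}$. Then $\nu(\mathcal B)\ge0.99$, and for all smooth $g$,*

$$\mathrm{Ent}_\nu(g^2)\le\frac{CT}\beta\int|\nabla g|^2d\nu.$$

*Proof.* Shift $V$ so that $V(z^\star)=0$, and put $Z=\int e^{-\beta V}$. On $\partial\mathcal B$ we have $V\ge1/8$. The same holds outside $\mathcal B$, since $V$ is coercive and has no critical point there. Also $V\ge|z|^2/2-CT$. Hence

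$$\int_{\mathcal B^c}e^{-\beta V}\le e^{-(\beta-1)/8+CT}(2\pi)^{d/2}.$$

Smoothness gives $Z\ge(2\pi/(C\beta))^{d/2}$. Since $T\le d$, a large $C_1$ ensures $\nu(\mathcal B)\ge0.99$. Strong convexity on $\mathcal B$ then gives $Z\le(2\pi/\beta)^{d/2}/0.99\le1$.

Choose smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$ and gradients bounded by $C$. Let $\chi_1$ be supported in $\mathcal B$, and let $\chi_2$ vanish within distance $1/4$ of $z^\star$. For compactly supported $g$, put $g_j=\chi_jg$.

*Inner part.* The Bakry–Émery criterion, applied to $\nu$ conditioned on the convex set $\mathcal B$, gives

$$\mathrm{Ent}_\nu(g_1^2)\le\frac2\beta\int|\nabla g_1|^2d\nu+\log\frac1{\nu(\mathcal B)}\int g_1^2\,d\nu.$$

*Outer part.* Normalize $\int g_2^2d\nu=1$, and put $v=g_2\,(e^{-\beta V}/Z)^{1/2}$. On the support of $v$, Lemma 5 gives $\operatorname{tr}\nabla^2V\le Cd\le\beta|\nabla V|^2/4$. Integration by parts yields

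$$\int|\nabla g_2|^2d\nu=\int|\nabla v|^2+\int v^2\Big(\frac{\beta^2}4|\nabla V|^2-\frac\beta2\operatorname{tr}\nabla^2V\Big)\ge\int|\nabla v|^2+\frac{\beta^2}8\int v^2|\nabla V|^2.$$

The Euclidean log-Sobolev inequality states that, if $\int v^2=1$ and $a>0$, then

$$\int v^2\log v^2\le2a\int|\nabla v|^2-d-\frac d2\log(2\pi a).$$

Take $a=1/\beta$, and note that $\frac d2\log\beta\le\beta\le64\beta\int v^2|\nabla V|^2$. With Lemma 5(c) and $Z\le1$, we obtain

$$\begin{aligned}\mathrm{Ent}_\nu(g_2^2)&=\int v^2\log v^2+\beta\int v^2V+\log Z\\&\le\frac2\beta\int|\nabla v|^2+CT\beta\int v^2|\nabla V|^2\le\frac{CT}\beta\int|\nabla g_2|^2d\nu.\end{aligned}$$

*Combining the parts.* Entropy is subadditive, and $|\nabla g_1|^2+|\nabla g_2|^2\le|\nabla g|^2+Cg^2$. For large $C_1$, therefore,

$$\mathrm{Ent}_\nu(g^2)\le\frac{CT}\beta\int|\nabla g|^2d\nu+\frac12\int g^2d\nu. \tag{10}$$

This extends to $H^1(\nu)$ by density.

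If $\nu(g\ne0)\le1/2$, Jensen's inequality gives $\mathrm{Ent}_\nu(g^2)\ge(\log2)\int g^2d\nu$. Since $\log2>1/2$, applying (10) to the positive and negative parts of $g-\mathrm{median}(g)$ gives $\mathrm{Var}_\nu(g)\le\frac{CT}\beta\int|\nabla g|^2d\nu$. Rothaus's lemma (see Bakry et al., 2014) states that

$$\mathrm{Ent}_\nu(g^2)\le\mathrm{Ent}_\nu((g-\mathbb E_\nu g)^2)+2\mathrm{Var}_\nu(g).$$

Applying (10) to $g-\mathbb E_\nu g$ finishes the proof. ∎

**Lemma 7.** *Let $r=\lceil C_2\log(2nd)\rceil$ for a large absolute constant $C_2$. Suppose that $D\ge r$, and put $Q=\lfloor nD/(400R_1^2)\rfloor$. The draw is regular with probability at least $0.99$. Any algorithm making at most $TQ/2$ queries to the $V_i$ outputs a point with $s_T>1$ with probability at most $0.03$.*

*Proof.* The first claim follows from $\chi^2$ tail bounds and a union bound.

For the second claim, we run the algorithm against a simulator with stages $k=1,\dots,T$. In stage $k$, the simulator answers the query $(i,z)$ by evaluating (9) with $t_k$ and $s_k,\dots,s_T$ replaced by $0$. This answer depends on the hidden variables only through those with index less than $k$ and the single number $t_{k,i}$.

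The simulated answer equals the true answer whenever

$$|t_k|\le1\quad\text{and}\quad s_j\le1\text{ for all }j\ge k. \tag{11}$$

Indeed, under (11) we have $B(s_j)=G(s_j)=0$ for $j\ge k$, and $\gamma_j=0$ for $j>k$. Also $B(t_k)=0$, so the total coefficient of $-\gamma_k$ in $V_i$ is

$$\phi(t_k)+4(t_{k,i}-t_k)=\phi(0)+4t_{k,i}.$$

The *history* in stage $k$ consists of the algorithm's randomness, all hidden variables with index less than $k$, and the numbers $t_{k,i}$ measured in this stage. Let $P_i$ be the projection onto the span of the vectors $q(x)$ queried for component $i$ in this stage.

Given the history, $a_k,\dots,a_T$ are still uniform. By successive Gaussian conditioning, the $u_{k,i}$ are independent Gaussians with means $P_iu_{k,i}$ and covariances $\frac nD(I-P_i)$. Hence $u_k$ is Gaussian with mean $\bar u=\frac1n\sum_iP_iu_{k,i}$ and covariance at most $I/D$.

A stage ends after $Q$ queries, or earlier if $|\bar u|>1/(2R_1)$. The vector $\bar u$ is a martingale starting at $0$, and each query increases its expected squared norm by at most $1/(nD)$. By Doob's inequality, a given stage ends early with probability at most $4R_1^2Q/(nD)\le0.01$.

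Completing all stages within $TQ/2$ queries requires at least $T/2$ early endings. By Markov's inequality, this has probability at most $0.02$.

Before each query of a stage, $|\langle\bar u,q(x)\rangle|\le1/2$. Gaussian and spherical tail bounds show that (11) fails with conditional probability at most

$$2e^{-D/(8R_1^2)}+Te^{-r/(2R_1^2)}.$$

Treat the output as one more query. There are at most $nd^2+1$ queries, so the total failure probability is at most $0.01$ for large $C_2$. Outside these two bad events, the real and simulated runs coincide and the output has $s_T\le1$. ∎

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for all $n,d\ge1$, $\kappa\ge1$ and $\Gamma\ge Cd\log(2d)$. Suppose that a randomized algorithm achieves total variation error at most $1/2$ on every instance satisfying Assumptions 1 and 2. Then on some such instance its expected number of queries is at least*

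$$c\,d\Big(n+\min\Big\{\sqrt n\,\kappa,\ \frac{nd}{\log(2nd)}\Big\}\Big).$$

*Proof.* **The term $nd$.** Let $f_i(x)=|x|^2/2-\langle b_i,x\rangle$ with independent $b_i\sim N(0,A_1nI)$, where $A_1$ is a large constant. Then $\pi=N(\bar b,I)$, where $\bar b$ is the average of the $b_i$. The instance is admissible with probability at least $0.99$.

Each query is one linear measurement of one $b_i$. After at most $nd/2$ queries, the conditional law of $\bar b$ is Gaussian with covariance $\Sigma\preceq A_1I$ and $\operatorname{tr}\Sigma\ge A_1d/2$. So at least $d/3$ eigenvalues of $\Sigma$ are at least $A_1/4$. By Anderson's inequality, any output $X$ then satisfies

$$\Pr(|X-\bar b|^2\le10d)\le\Pr(\chi^2_{\lceil d/3\rceil}\le40d/A_1)\le0.01.$$

Under $\pi$ this event has probability at least $0.9$. Suppose the algorithm used at most $nd/20$ queries in expectation on every admissible instance. Its truncation at $nd/2$ queries would achieve the event with probability at least $0.99(0.9-0.5-0.1)$, a contradiction.

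**The second term.** With $r$ as in Lemma 7 and a large constant $C_3$, set

$$T=\Big\lfloor\min\Big\{\frac\kappa{C_3\sqrt n},\ \frac d{2r}\Big\}\Big\rfloor.$$

If $T=0$, the first part proves the theorem. Otherwise $D=d-Tr\ge d/2\ge r$, and $Q=\Omega(nd)$.

Let $C_4\sqrt n$ be the Hessian bound for $V_i$ in Lemma 5(a), and define

$$f_i(w)=\beta V_i(w/\theta),\qquad\theta^2=C_4\sqrt n\,\beta.$$

For a regular draw, each $\nabla f_i$ is $1$-Lipschitz and $|\nabla f(0)|^2\le64\beta^2/\theta^2\le\Gamma$. Lemma 6 gives

$$\mathrm{Ent}_\pi(g^2)\le C\sqrt n\,T\;\mathbb E_\pi|\nabla g|^2,$$

so Assumption 2 holds when $C_3$ is large. By Lemmas 5(b) and 6, the event $s_T(w/\theta)>1$ has $\pi$-probability at least $0.99$.

Suppose the algorithm used at most $TQ/20$ queries in expectation on every admissible instance. Its truncation at $TQ/2$ queries would achieve this event with probability at least $0.99(0.99-0.5-0.1)>0.03$. This contradicts Lemma 7. The expected cost is therefore $\Omega(Tnd)$ on some instance, which is the claimed bound. ∎

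**Corollary 1.** *Let $1\le\kappa\le\sqrt n\,d/\log(2nd)$, $\Gamma\ge Cd\log(2d)$ and $\varepsilon\le1/2$. The minimax expected number of component values needed to sample from (1) under Assumptions 1 and 2 is $d(n+\sqrt n\,\kappa)$, up to a factor $O(\log^{5/2}(2nd\kappa\Gamma/\varepsilon))$.*

**Corollary 2.** *For a single potential with $1\le\kappa\le d/\log(2d)$, and with $\Gamma$ and $\varepsilon$ as above, the minimax expected number of evaluations is $\tilde\Theta(d\kappa)$.*

## 5 Conclusion

Sampling from a smooth finite sum under a log-Sobolev inequality takes $\tilde\Theta(d(n+\sqrt n\,\kappa))$ component values. The upper bound holds for all $n$, $d$ and $\kappa$, and the lower bound matches it for $\kappa\le\sqrt n\,d/\log(2nd)$. The hard instances are nonconvex and their minimizers are unknown to the algorithm. Our results therefore do not determine the complexity for larger $\kappa$, for strongly log-concave targets, or from a warm start.
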